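# A Short Proof of the Error Bounds for Locally Private Cycle Counting in Degeneracy-bounded Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillebrand, Suppakitpaisarn and Shibuya gave algorithms for counting cycles of odd length $k$ under edge local differential privacy. For a fixed budget, and up to a logarithmic term, their expected $\ell_2$-error is $O\big((\delta^{k/2}+\delta^{(k-2)/2}d_{\max}^{1/2})\,n^{(k-2)/2}\big)$. Here $n$ is the number of nodes, $\delta$ the degeneracy and $d_{\max}$ the maximum degree. We give a short, self-contained proof that these bounds are achievable, including their dependence on the budget. We keep their counting statistic and change how it is published, so that there is no clipping and no bias. One inequality for matrix products then replaces the enumeration of pairs of overlapping paths.

## 1 Introduction

Under edge local differential privacy [12], each node of a graph is a user who knows only its own neighbors and randomizes everything it sends to the server. Counting cycles is difficult in this model because no user sees a whole cycle. Imola, Murakami and Chaudhuri [9] approached triangles in two rounds: the users first publish a noisy graph, and each then combines two of its true edges with a noisy third edge.

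Hillebrand, Suppakitpaisarn and Shibuya [7] showed that sorting the nodes by noisy degree makes this approach much more accurate on graphs of small degeneracy. They also extended it to every odd length. Their analysis bounds several families of subgraphs and then classifies the ways in which two paths can overlap. We show that most of this work can be avoided (Table 1).

| Step | In [7] | Here |
|---|---|---|
| Ordered subgraphs | stars, even cycles of all lengths, unions of cycles | stars and 4-cycles (Lemma 4) |
| Publication | projection, restricted sensitivity, tail bound, bias estimates | one unbiased query (Lemma 3) |
| Variance for $k\ge5$ | two enumerations of overlapping paths | one inequality (Lemma 7) |

*Table 1: Ingredients of the two proofs.*

### 1.1 Our Contribution

Throughout, $k$ is a fixed odd integer, and implied constants depend only on $k$. The input graph has $n\ge k$ nodes and at least one edge. We take $0<\varepsilon\le1$, which covers any bounded budget up to constants. A bounded budget is also implicit in [7], where $(e^\varepsilon+1)/(e^\varepsilon-1)$ is treated as $O(1/\varepsilon)$. The algorithms are given neither $\delta$ nor $d_{\max}$.

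**Theorem 1.** *There is a two-round $\varepsilon$-edge locally differentially private algorithm that estimates the number of triangles with expected squared error*
$$O\left(\frac{\delta^3n}{\varepsilon^2}+\frac{\delta d_{\max}n}{\varepsilon^4}+\frac{n}{\varepsilon^6}\right).$$

**Theorem 2.** *For odd $k\ge5$, there is a two-round $\varepsilon$-edge locally differentially private algorithm that estimates the number of $k$-cycles with expected squared error*
$$O\left(\frac{\delta^3}{\varepsilon^2}\Big(\delta+\frac1{\varepsilon^2}\Big)^{k-3}n^{k-2}+\frac{\delta^{k-2}d_{\max}n^{k-2}}{\varepsilon^6}+\frac{\delta^{k-3}n^{k-2}\ln^2n}{\varepsilon^6}\right).$$

The bounds in [7, Theorems 24 and 27] are stated for a split $\varepsilon=\varepsilon_0+\varepsilon_1+\varepsilon_2$ and a parameter $\zeta\le\varepsilon_0$. Since $\varepsilon_j\le\varepsilon$ and $\ln(n/\zeta)\ge\ln n\ge1$, each term above is at most the corresponding term there, for every split and every $\zeta$.

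Our algorithms use different noise in the last round from those of [7]. For longer cycles some change is necessary, because the original noise does not guarantee privacy (Remark 9).

### 1.2 Technical Overview

Each odd cycle is counted by a node that lies between its two cycle neighbors in the noisy degree order. Let $W_{uv}$ be the number of common neighbors lying between $u$ and $v$. The total statistic is a sum over noisy paths with $k-2$ edges, in which a path from $u$ to $v$ has weight between $0$ and $W_{uv}$.

The obstacle is that the paths must be simple, must obey order constraints, and share noisy edges. We replace the noise by independent Gaussian matrices, one for each position on the path. Gaussian monomials have nonnegative expectations, so dropping all the constraints can only increase an even moment. What remains is the inner product of $W$ with a product of independent matrices, and this can be bounded one factor at a time.

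The same inequality, with a rank-one matrix in place of $W$, bounds the noise each user must add in the last round.

### 1.3 Related Works

The ordering and the counting statistic are those of [7], which builds on [9] and on the debiasing in [5]. Lemma 4 condenses Theorem 13 and the 4-cycle case of Theorem 17 in [7]. Its charging argument goes back to Chiba and Nishizeki [2].

Lemma 3 is an instance of the smooth sensitivity method of Nissim, Raskhodnikova and Smith [11]. Related noise distributions appear in [8], and the method was used for locally private triangle counting in [6]. Decoupling and comparison with Gaussians are classical techniques [3]; see [13] for decoupling applied to polynomial random matrices. We prove the forms that we need.

Mundra et al. [10] count triangles using a private core decomposition, which removes $d_{\max}$ from the error at the price of logarithmic factors and polylogarithmically many rounds. For a fixed budget, Chen and Peng [1] obtain error $O(n^{k-3/2})$ for all $k$-node patterns, and $\tilde O(\sqrt n\,d^{k-2})$ for connected patterns under a public degree bound $d$. These results do not imply the bounds above.

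## 2 Preliminaries

### 2.1 Notations

The graph $G$ has node set $[n]$, $m$ edges, degrees $d_i$, and adjacency matrix $A=(a_{uv})$. User $i$ holds the $i$-th column $a_i$. The number of $k$-cycles in $G$ is $\#C_k$. We set
$$\sigma=1/\varepsilon,\qquad \beta=\varepsilon/13,\qquad R=m+n\sigma^2 .$$

For matrices or vectors, $\langle X,Y\rangle$ is the entrywise inner product and $\|X\|_F=\langle X,X\rangle^{1/2}$. Recall that $\|XY\|_F\le\|X\|_F\|Y\|_F$. For a real random variable, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. If $g$ is a standard Gaussian vector in $\mathbb R^N$ and $p\ge2$ is even, then
$$\mathbb E\|g\|_F^p=N(N+2)\cdots(N+p-2)\le(N+p)^{p/2}.\tag{1}$$

### 2.2 Edge Local Differential Privacy

A randomized query on an adjacency vector is *$\varepsilon$-private* if flipping one bit changes the probability of every output event by a factor of at most $e^\varepsilon$. Queries may depend on earlier published answers. As in [7, 12], an algorithm is *$\varepsilon$-edge locally differentially private* if the budgets of the queries put to each user sum to at most $\varepsilon$.

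### 2.3 Laplacian Query and Unbiased Randomized Response

We use two standard $\beta$-private queries. The Laplacian query [4] publishes $d_i+\mathrm{Lap}(1/\beta)$.

In randomized response [14, 5], user $u$ reports each bit $a_{uv}$ with $v>u$, flipped independently with probability $1/(1+e^\beta)$. The server sets $\hat a_{uv}=\hat a_{vu}$ to $e^\beta/(e^\beta-1)$ if the report is $1$, and to $-1/(e^\beta-1)$ otherwise. These values are independent over unordered pairs, and
$$\mathbb E\,\hat a_{uv}=a_{uv},\qquad |\hat a_{uv}|\le 2/\beta,\qquad|\hat a_{uv}-a_{uv}|\le2/\beta.\tag{2}$$

### 2.4 Quadratic Query and Smooth Sensitivity

Let $\eta$ have density $\frac32(1+|t|)^{-4}$ on $\mathbb R$. It has mean $0$ and variance $1$.

**Lemma 3.** *Let $H$ be a public symmetric matrix with zero diagonal. For $x\in\{0,1\}^n$, put*
$$q(x)=\tfrac12x^\top Hx,\qquad b(x)=\frac1\beta\max_u|(Hx)_u|+\frac1{\beta^2}\max_{u,v}|H_{uv}|.$$
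*The query that publishes $q(x)+b(x)\eta$ is $11\beta$-private.*

**Proof.** Assume $H\ne0$, as otherwise the output is constant. Let $q,b$ and $q',b'$ be the values at two neighboring vectors. Flipping bit $u$ changes $q$ by $\pm(Hx)_u$ and changes $Hx$ by a column of $H$, up to sign. Hence $|q-q'|\le\beta b$ and $|b-b'|\le\beta\min(b,b')$.

The output density at $t$ is $\frac32b^3(b+|t-q|)^{-4}$. The ratio of the two densities is therefore
$$\Big(\frac b{b'}\Big)^3\Big(\frac{b'+|t-q'|}{b+|t-q|}\Big)^4\le(1+\beta)^3(1+2\beta)^4\le e^{11\beta}.\qquad\blacksquare$$

### 2.5 Graph Degeneracy

The degeneracy $\delta$ is the largest minimum degree of a subgraph of $G$. Repeatedly delete a node of minimum degree and direct its remaining edges away from it. This gives an orientation, written $u\to v$, with all out-degrees at most $\delta$. We use it only in the analysis. It shows that any $t$ nodes span at most $\delta t$ edges, so
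$$m\le\delta n,\qquad\sum_i d_i^2\le2\delta d_{\max}n.\tag{3}$$

## 3 Node-Reordered Graphs and Their Properties

Given real numbers $\tau_1,\dots,\tau_n$, order the nodes so that $u\prec v$ implies $d_u+\tau_u\ge d_v+\tau_v$. A *low star* is a triple $(x,y,z)$ in which $x$ and $z$ are neighbors of $y$, possibly equal, and $x\prec y$. Let $S$ be the number of low stars. Let $W_{uv}$ be the number of common neighbors $i$ of $u$ and $v$ with $u\prec i\prec v$.

**Lemma 4.** *We have $S\le\sum_v d_v(\delta+|\tau_v|)$ and $\|W\|_F^2\le2\delta S$.*

**Proof.** The number $S$ is the sum, over all edges, of the degree of the later endpoint. For an edge $u\to v$, that degree is at most $d_u+|\tau_u|+|\tau_v|$. Summing over the edges gives the first bound.

Next, $\|W\|_F^2$ counts the tuples $(u,i,j,v)$ in which $i$ and $j$ are common neighbors of $u$ and $v$, both after $u$ and before $v$. If $u\to j$, the tuple is determined by the low star $(u,i,v)$ and an out-neighbor of $u$. If $j\to u$, it is determined by the low star $(i,v,j)$ and an out-neighbor of $j$. Each case gives at most $\delta S$ tuples. $\blacksquare$

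When the $\tau_v$ are drawn from $\mathrm{Lap}(1/\beta)$, we have $\mathbb E|\tau_v|=1/\beta$, and so
$$\mathbb E\|W\|_F^2\le4\delta m(\delta+1/\beta)=O\big(n(\delta^3+\sigma^3)\big).\tag{4}$$

## 4 Triangle Counting Algorithm

We describe the algorithm once, for all odd $k\ge3$. Consider a $k$-cycle in the complete graph on $[n]$. Some node lies between its two cycle neighbors in the order $\prec$, since otherwise local minima and maxima would alternate around a cycle of odd length. The earliest such node is the *owner* of the cycle.

For each user $i$, define
$$H^{(i)}_{uv}=\sum_{C}\ \prod_{e\in C-i}\hat a_e .$$
The sum is over the $k$-cycles $C$ of the complete graph that are owned by $i$ and in which the two neighbors of $i$ are $u$ and $v$. The product is over the $k-2$ edges of $C$ that avoid $i$. The matrix $H^{(i)}$ is symmetric with zero diagonal, and it depends only on $\prec$ and $\hat a$.

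> **Algorithm 1.**
>
> 1. **[User $i$]** Publish $d_i+\tau_i$ with $\tau_i\sim\mathrm{Lap}(1/\beta)$, and answer the randomized response query.
> 2. **[Server]** Broadcast the order $\prec$ and the values $\hat a_{uv}$.
> 3. **[User $i$]** Apply Lemma 3 with $H=H^{(i)}$ and $x=a_i$. Publish the answer $q_i+b_i\eta_i$, using fresh noise $\eta_i$.
> 4. **[Server]** Return $\hat f_k=\sum_i(q_i+b_i\eta_i)$.

**Theorem 5.** *Algorithm 1 is $\varepsilon$-edge locally differentially private.*

**Proof.** Each user spends $\beta+\beta+11\beta=\varepsilon$. $\blacksquare$

**Theorem 6.** *The estimate $\hat f_k$ is unbiased, and*
$$\operatorname{Var}(\hat f_k)=\mathbb E\operatorname{Var}\Big(\sum_iq_i\ \Big|\prec\Big)+\sum_i\mathbb E\,b_i^2.\tag{5}$$

**Proof.** Fix $\prec$, which is independent of $\hat a$. Each $k$-cycle of the complete graph contributes one term to $\sum_iq_i$, through its owner. This term is a product of two true bits and $k-2$ independent unbiased estimates. Its mean is $1$ if the cycle lies in $G$, and $0$ otherwise. So $\sum_iq_i$ has mean $\#C_k$ for every order. Both claims follow, because the $\eta_i$ are independent with mean $0$ and variance $1$. $\blacksquare$

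**Proof of Theorem 1.** For $k=3$ we have $\sum_iq_i=\sum_{u\prec v}W_{uv}\hat a_{uv}$. By (2) and (4), the first term of (5) is $O(\sigma^2n(\delta^3+\sigma^3))$.

The entries of $H^{(i)}$ are $O(\sigma)$, so $b_i=O(\sigma^2d_i+\sigma^3)$. By (3), the second term of (5) is $O(\sigma^4\delta d_{\max}n+\sigma^6n)$. $\blacksquare$

## 5 Odd Length Cycle Counting

Let $r=k-2$. The following lemma controls both terms of (5).

**Lemma 7.** *Let $X$ be a fixed nonnegative $n\times n$ matrix. For each sequence $v=(v_0,\dots,v_r)$ of distinct nodes, fix a weight $0\le w(v)\le X_{v_0v_r}$, and put*
$$Q=\sum_vw(v)\prod_{t=1}^r\hat a_{v_{t-1}v_t}.$$
*For every even $p$ with $2\le p\le2n$,*
$$\|Q-\mathbb EQ\|_p=O\big(\sigma\sqrt p\;\|X\|_F\,R^{(k-3)/2}\big).$$

**Proof.** *Step 1: pass to Gaussian noise.* We construct $n\times n$ matrices $\Gamma_1,\dots,\Gamma_r$. Given $\hat a$, do the following independently for each pair $e=\{x,y\}$.

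- Draw a sign $s_e\in\{\pm1\}$ with mean $\beta(\hat a_e-a_e)/2$. This is possible by (2).
- Draw the $2r$ entries $\Gamma_t[x,y],\Gamma_t[y,x]$, $1\le t\le r$, as a standard Gaussian vector conditioned on its coordinate sum having sign $s_e$.

Fill the diagonals with independent standard Gaussians.

Unconditionally, the signs are independent and uniform. Hence all entries of all the $\Gamma_t$ are independent standard Gaussians. Given $s_e$, symmetry shows that each of the $2r$ entries for $e$ has mean $s_e\,\mathbb E|N(0,2r)|/(2r)=s_e/\sqrt{\pi r}$.

Put $c=2\sqrt{\pi r}/\beta=O(\sigma)$ and $B_t=A+c\Gamma_t$. Then $\mathbb E[B_t[x,y]\mid\hat a]=\hat a_{xy}$ for $x\neq y$. A sequence of distinct nodes uses $r$ distinct pairs, so conditional independence gives $Q-\mathbb EQ=\mathbb E[D\mid\hat a]$, where
$$D=\sum_vw(v)\Big(\prod_{t=1}^rB_t[v_{t-1},v_t]-\prod_{t=1}^ra_{v_{t-1}v_t}\Big).$$
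By Jensen's inequality, $\|Q-\mathbb EQ\|_p\le\|D\|_p$.

*Step 2: drop the constraints.* For any sequence $v$, with or without repetitions, the expression in parentheses is a polynomial in the Gaussian entries with nonnegative coefficients. Every monomial in independent standard Gaussians has nonnegative expectation. So $\mathbb ED^p$ can only increase if we replace $w(v)$ by $X_{v_0v_r}$ and sum over all of $[n]^{r+1}$. As $p$ is even,
$$\|D\|_p\le\big\|\langle X,\ B_1\cdots B_r-A^r\rangle\big\|_p .$$

*Step 3: bound one factor at a time.* Telescoping gives
$$\langle X,\ B_1\cdots B_r-A^r\rangle=c\sum_{t=1}^r\langle\Gamma_t,Y_t\rangle,\qquad Y_t=B_{t-1}^\top\cdots B_1^\top XA^{r-t}.$$
The matrix $Y_t$ is independent of $\Gamma_t$. Given $Y_t$, the inner product $\langle\Gamma_t,Y_t\rangle$ is a centered Gaussian with variance $\|Y_t\|_F^2$. By (1) with $N=1$, it suffices to show that
$$\big\|\,\|Y_t\|_F\big\|_p=O\big(\|X\|_FR^{(r-1)/2}\big).\tag{6}$$

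Let $Y$ be a fixed matrix. For each column $y$ of $Y$, the vector $\Gamma_j^\top y$ is distributed as $\|y\|_F$ times a standard Gaussian vector in $\mathbb R^n$. Summing over the columns, (1) and the triangle inequality give
$$\big\|\,\|\Gamma_j^\top Y\|_F^2\big\|_{p/2}\le(n+p)\|Y\|_F^2.$$
Since $\|A\|_F=\sqrt{2m}$, it follows that
$$\big\|\,\|B_j^\top Y\|_F\big\|_p\le\big(\sqrt{2m}+c\sqrt{n+p}\big)\|Y\|_F=O(\sqrt R)\,\|Y\|_F.$$
Start from $\|XA^{r-t}\|_F\le(2m)^{(r-t)/2}\|X\|_F$ and apply this for $j=1,\dots,t-1$, each time conditioning on the earlier matrices. This proves (6). $\blacksquare$

**Theorem 8.** *The expected squared error of Algorithm 1 is*
$$O\Big(\sigma^2(\delta+\sigma^2)^{k-3}\,n^{k-2}\,\big[\delta^3+\delta d_{\max}+\sigma^4\ln^2n\big]\Big).\tag{7}$$

**Proof.** Fix $\prec$. The sum $\sum_iq_i$ has the form in Lemma 7 with $X=W$. Indeed, list each path so that $v_0\prec v_r$. Its weight is the number of common neighbors $i$ of its ends that complete it to a cycle owned by $i$, and this is at most $W_{v_0v_r}$. Taking $p=2$ and using (4), the first term of (5) is
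$$O\big(\sigma^2R^{k-3}n(\delta^3+\sigma^3)\big).$$

For the second term, fix $\prec$ again and take $p=2\lceil\ln n\rceil$. Let $y\in\{0,1\}^n$ have $\ell$ ones. Then $(H^{(i)}y)_u$ also has the form in Lemma 7, where $X$ has $y^\top$ as row $u$ and zeros elsewhere. Thus $\|X\|_F=\sqrt\ell$.

The mean of $(H^{(i)}y)_u$ lies between $0$ and $\ell(2m)^{(k-3)/2}$, because the $k-3$ interior nodes of a path in $G$ split into $(k-3)/2$ ordered adjacent pairs. Therefore
$$\|(H^{(i)}y)_u\|_p=O\Big(R^{(k-3)/2}\big(\ell+\sigma\sqrt{\ell\ln n}\big)\Big).$$

For at most $n^2$ random variables $Z_j$, bounding the maximum of $|Z_j|^p$ by the sum gives
$$\big\|\max_j|Z_j|\big\|_2\le n^{2/p}\max_j\|Z_j\|_p\le e\max_j\|Z_j\|_p.$$
Apply this to the two maxima that define $b_i$, with $y=a_i$ in the first and $y$ ranging over the coordinate vectors in the second. We obtain
$$\|b_i\|_2=O\Big(\sigma R^{(k-3)/2}\big(d_i+\sigma\sqrt{d_i\ln n}+\sigma^2\sqrt{\ln n}\big)\Big)=O\Big(\sigma R^{(k-3)/2}\big(d_i+\sigma^2\ln n\big)\Big).$$
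By (3), the second term of (5) is $O\big(\sigma^2R^{k-3}n(\delta d_{\max}+\sigma^4\ln^2n)\big)$. Adding the two terms and using $R\le n(\delta+\sigma^2)$ gives (7). $\blacksquare$

Theorem 8 already gives Theorem 2 when $\sigma^2=O(\delta)$, and in particular for every fixed budget. To cover arbitrarily small budgets, we return zero when the graph has too few edges.

**Proof of Theorem 2.** Let $\theta=n\sigma^2$. Run Algorithm 1 with budget $\varepsilon/2$, and spend the other half in the first round on a fresh set of noisy degrees. Their sum is $2m+\xi$, where $\xi$ is a sum of $n$ independent $\mathrm{Lap}(2\sigma)$ variables, so $\mathbb E\xi^4=O(\theta^2)$. Return $\hat f_k$ if $2m+\xi>4\theta$, and $0$ otherwise. If $\rho$ is the probability of the first case, the expected squared error is
$$\rho\operatorname{Var}(\hat f_k)+(1-\rho)(\#C_k)^2 .$$

*First summand.* If $\delta\ge\sigma^2$, then (7) is within the claimed bound. Otherwise $m<\theta$, so $\rho\le\mathbb P[\xi>2\theta]=O(\theta^{-2})$. Both $\delta d_{\max}$ and $\sigma^4\ln^2n$ are at most $\theta^2$. Hence $\rho$ times the square bracket in (7) is $O(\delta^3)$, which gives the first term of Theorem 2.

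*Second summand.* We have $1-\rho=O(\theta^3/m^3)$. This is trivial if $m\le4\theta$, and otherwise $1-\rho\le\mathbb P[\xi<-m]=O(\theta^2/m^4)$.

To bound $\#C_k$, apply Lemma 4 with $\tau=0$. Every $k$-cycle consists of one of at most $2\delta m$ low stars and a path $(v_0,\dots,v_{k-2})$ joining its ends. There are at most $(2m)^{(k-5)/2}$ choices for the $k-5$ nodes $v_3,\dots,v_{k-3}$. The pair $(v_1,v_2)$ is then an edge among the at most $2d_{\max}$ nodes adjacent to $v_0$ or $v_3$. It has at most $\min(2m,4\delta d_{\max})\le\sqrt{8\delta d_{\max}m}$ choices. Thus $(\#C_k)^2=O(\delta^3d_{\max}m^{k-2})$, and
$$(1-\rho)(\#C_k)^2=O\big(\theta^3\delta^3d_{\max}m^{k-5}\big)=O\big(\sigma^6\delta^{k-2}d_{\max}n^{k-2}\big).$$
This is the second term of Theorem 2. $\blacksquare$

**Remark 9.** Algorithm 3 of [7] scales its last-round noise by an estimated path count. That estimate is a signed sum, so it need not bound the sensitivity. For $k=5$ it is proportional to $\sum_e\hat a_e$.

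For example, take $n=6$ and randomized response budget $\ln2$, so that $\hat a_e\in\{2,-1\}$. With positive probability, the reported graph is the spanning star centered at the second node of the order. Then $\sum_e\hat a_e=5\cdot2-10=0$, and that node publishes its statistic without noise. When no clipping occurs, the statistic is zero if the node is adjacent only to the first node, and negative if it has one further neighbor. So the query is not private. Lemma 3 avoids the problem because it holds for every public matrix.

## 6 Conclusion

The error bounds of [7] follow from a count of ordered 4-cycles, a private query for quadratic forms, and one moment inequality. The resulting estimator $\hat f_k$ is exactly unbiased, and for triangles its error has no logarithmic term. Lemma 7 uses only the nonnegativity of the path weights and a bound on them in terms of the endpoints, so it also applies to other rules for assigning cycles to users.
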